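# Beyond Distribution Sensitive Hashing: Maximum Likelihood Classification with a Quadratically Smaller Exponent for Some i.i.d. Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood (ML) classification among $N$ classes when the coordinates of a query and its class are i.i.d. from a known distribution $P$ on finite alphabets. Distribution sensitive hashing (DSH) with exponent $\rho$ uses storage about $N^{1+\rho}$ and query time about $N^\rho$, and TreeDSH minimizes $\rho$ over hash trees. We show that for some distributions, even the best exponent over all hashes can be beaten by an arbitrarily large factor.

For every $d\ge3$ and $\varepsilon>0$ we construct a distribution $P$, independent of $N$, on which every data-independent hashing or bucketing scheme has exponent at least $1/(4d)$. Yet in dimension at least $C\log^2N$, a static algebraic data structure performs exact ML classification with extra storage $O(N^{1+2/d^2})$. On random instances, its expected query time is $O(N^\varepsilon)$. The alphabets are very large constants, and preprocessing takes time $O(N^4)$.

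## 1 Introduction

Let $P$ be a joint distribution on finite alphabets $\mathcal A\times\mathcal B$, and let $P^S$ be its $S$-fold product. Given classes $x_1,\dots,x_N\in\mathcal A^S$ and a query $y\in\mathcal B^S$, an ML classifier must find

$$\arg\max_{i\in[N]}P^S(y\mid x_i).\tag{1}$$

Gholami Davoodi, Baweja and Mohimani [1] approach this problem with a pair of hashes $h_X,h_Y$. Writing $Q=P_X\times P_Y$ for the product of the marginals, they measure the pair by

$$\alpha=\Pr_{(x,y)\sim P^S}[h_X(x)=h_Y(y)],\qquad \beta=\Pr_{(x,y)\sim Q^S}[h_X(x)=h_Y(y)].\tag{2}$$

Up to logarithmic factors, the resulting classifier has storage $N^{1+\rho}$ and query time $N^\rho$, where $\rho=\log\alpha/\log\beta$. Their scheme TreeDSH attains the least $\rho$ within their class of decision trees.

Better hashes can lower this exponent, and the limits of bucketing are described by information inequalities [3, 4]. We ask whether those limits also describe the classification problem itself, at least up to a constant factor in the exponent. They do not. The terms in the following statement are defined in Section 2.

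**Theorem 1** *Let $d\ge3$ be an integer, $\varepsilon>0$ and $\lambda=1/(4d)$. There are a distribution $P$ on finite alphabets and a constant $C$, depending only on $d$ and $\varepsilon$, such that the following hold for all $N\ge2$.*

1. *For every $S$, every distribution over pairs of hashes satisfies $\alpha\le\beta^\lambda$. Moreover, every bucketing scheme with true positive rate $TP$, replication $R$ and query cost $W$ satisfies*
$$R^{1-\lambda}\,W^{1+\lambda}\ \ge\ TP^2\,(N-1)^{2\lambda}.\tag{3}$$
2. *For every $S\ge C\log^2N$, there is a randomized static data structure that always returns a solution of (1). It is built in time $O(N^4)$ and stores $O(N^{1+2/d^2})$ words besides the classes. Its expected query time on a random instance is $O(N^\varepsilon)$.*

By (3), a bucketing scheme with constant $TP$ needs either storage $\Omega(N^{1+\lambda})$ or query cost $\Omega(N^\lambda)$. Part 2 replaces $\lambda$ by $2/d^2=32\lambda^2$ in the storage and by $\varepsilon$ in the query time. For small $\varepsilon$, both exponents therefore fall below $\lambda$ by a factor of at least $d/8$.

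The construction compares two measures of size. Each class symbol is compatible with at most $q$ out of $q^{2d-1}$ query symbols. The ratio of the logarithms is about $1/(2d)$, and this is the scale of the hashing bound. However, the query symbols can be mapped into a space of dimension about $d^2/2$ so that each compatible set lies on a line and no low-degree hypersurface contains the image. For low-degree polynomials, the relevant ratio is about $2/d^2$.

Section 2 fixes the models. Section 3 builds the classifier, supposing that such a map is given. Section 4 constructs the map from a matrix group, and Section 5 chooses the distribution. Section 6 sets the parameters and proves Theorem 1.

### 1.1 Related work

ForestDSH [2] extends TreeDSH by allowing a point to enter several buckets. Dubiner [3] treats general bucketing codes for product distributions. Hypercontractivity gives lower bounds for hashing [6] and for list-of-points data structures [5], including those for biased product distributions [4]. The schemes in [1–4] are bucketing schemes in the sense of Definition 2, and our derivation of (3) from hypercontractivity is the standard one. Panigrahy, Talwar and Wieder [7] obtain cell-probe bounds from expansion. For general static structures, those bounds weaken rapidly with the number of probes.

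The closest earlier result that we know is due to McCauley [8]. He uses function inversion to beat the list-of-points bound for Euclidean search with near-linear storage, reducing the query exponent by less than one fifth. His general transformation divides the storage of a hashing scheme by $N^s$ and multiplies its query time by $N^{3s}$. Such an exchange increases the left side of (3), so it cannot give part 2 of Theorem 1. Fast matrix multiplication also beats hashing for weak correlations [9, 10], but those algorithms process many queries together. Our classifier answers one query at a time.

Several of our tools are borrowed. Finding a vanishing polynomial by counting coefficients is the polynomial method, as in [11]. Storing the solution of a linear system is the idea behind retrieval structures [12]. Lemma 1 is a product-measure relative of the closure bound of Nie and Wang [15]. Preprocessing a polynomial for fast evaluation goes back to Kedlaya and Umans [13], and Lemma 2 is the method of Bhargava, Ghosh, Kumar and Mohapatra [14].

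Our use of the Frobenius map is inspired by the Heisenberg surface, a small set containing many lines [16, 17]. Our coset graph resembles those of Lazebnik and Ustimenko [18]. The reweighting in Section 5 is a functional version of passing to an expanding subgraph [19]. To our knowledge, the configuration of Section 4 and the resulting unbounded gap over fixed alphabets are new.

**Notation:** We write $[n]=\{1,\dots,n\}$. Throughout, $p$ is a prime and $\mathbb F_q$ is the field with $q=p^k\ge4$ elements. A polynomial over $\mathbb F_q$ is *reduced* if its degree in each variable is less than $p$. Implicit constants may depend on $P$ and its parameters, but not on $N$ or $S$.

## 2 Definitions

**Definition 1 (Random instance)** The classes are drawn independently from $P_X^S$. An index $I\in[N]$ is chosen uniformly, and the query is drawn from $P^S(\cdot\mid x_I)$.

Thus the matched pair has law $P^S$ and every other pair has law $Q^S$, as in [1]. We use a word RAM with $\Theta(\log N)$-bit words. Following [1], evaluating a likelihood has unit cost. On a random instance, our classifier makes at most one such evaluation in expectation.

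**Definition 2 (Bucketing scheme)** A bucketing scheme is a finite, possibly random, family of pairs $A_j\subseteq\mathcal A^S$, $B_j\subseteq\mathcal B^S$, chosen independently of the instance. Bucket $j$ lists the classes in $A_j$ and is scanned by every query in $B_j$. With $a_j=P_X^S(A_j)$ and $a'_j=P_Y^S(B_j)$, put

$$TP=\mathbb E\,P^S\Big(\bigcup_jA_j\times B_j\Big),\qquad R=\mathbb E\sum_ja_j,\qquad W=\mathbb E\sum_j\big(a'_j+(N-1)a_ja'_j\big).$$

The lists have expected total length $NR$. The cost $W$ counts the buckets opened and the false positives read. Locating the buckets is free.

**Definition 3 (Line structure)** A map $F:\mathcal B\to\mathbb F_q^m$ is a line structure for $P$ if it has the following two properties.

- **(L1)** For every $x\in\mathcal A$ there is an affine map $\Lambda_x:\mathbb F_q\to\mathbb F_q^m$ whose image contains $F(y)$ whenever $P(x,y)>0$.
- **(L2)** Every nonzero reduced polynomial $\Phi$ in $m$ variables satisfies $\Pr_{y\sim P_Y}[\Phi(F(y))=0]\le p^{-m}$.

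## 3 Exact ML classification by vanishing polynomials

Suppose in this section that $P$ has a line structure $F$ with $p^{m-1}>2m$. Let $b$ be the least integer with

$$\Big(\frac{p^{m-1}}{2m}\Big)^b\ge4N.\tag{4}$$

For a block $y\in\mathcal B^b$, write $F(y)=(F(y_1),\dots,F(y_b))\in\mathbb F_q^{mb}$. A reduced polynomial $\Phi$ in $mb$ variables *annihilates* a block $x\in\mathcal A^b$ if

$$\Phi\big(\Lambda_{x_1}(t_1),\dots,\Lambda_{x_b}(t_b)\big)$$

is the zero polynomial in $t_1,\dots,t_b$. This expression has degree less than $mp$ in each $t_s$. Annihilating one block therefore imposes at most $(mp)^b$ homogeneous linear conditions on $\Phi$. By (L1),

$$\Phi\text{ annihilates }x\ \text{ and }\ \Phi(F(y))\ne0\quad\Longrightarrow\quad P^b(x,y)=0.\tag{5}$$

A single evaluation can thus rule out many classes. The next two lemmas show that suitable polynomials usually exist and can be evaluated quickly.

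**Lemma 1** *Let $\mathcal I$ be a subspace of codimension at most $D$ in the space of reduced polynomials in $mb$ variables. Then*
$$\Pr_{y\sim P_Y^b}\big[\Phi(F(y))=0\text{ for all }\Phi\in\mathcal I\big]\le D\,(2/p^m)^b.$$

**Proof of Lemma 1.** Put $H=p^m$. For a symbol $y$, let $\psi(y)\in\mathbb F_q^H$ list the values at $F(y)$ of all reduced monomials. This vector is nonzero because of the constant monomial. By (L2), it lies in any fixed proper subspace with probability at most $1/H$. The event in the lemma is

$$\psi(y_1)\otimes\cdots\otimes\psi(y_b)\in\mathcal I^\perp,\qquad\text{where }\dim\mathcal I^\perp\le D.$$

Draw independent symbols $y_{s,j}\sim P_Y$ for $s\in[b]$ and $j\in[H]$. Call $(s,j)$ redundant if $\psi(y_{s,j})$ is in the span of $\psi(y_{s,1}),\dots,\psi(y_{s,j-1})$. That span is a proper subspace. Hence the number $E_s$ of redundant pairs with first entry $s$ has expectation at most $1$.

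For each $s$, split the $H$ vectors into $1+E_s$ linearly independent families: the nonredundant vectors, and one singleton for each redundant vector. A tensor product of independent families is independent. So the $H^b$ tensors $\bigotimes_s\psi(y_{s,j_s})$ split into $\prod_s(1+E_s)$ independent families, each with at most $D$ members in $\mathcal I^\perp$.

The $E_s$ are independent, so the expected number of these tensors in $\mathcal I^\perp$ is at most $D2^b$. Each tensor has the distribution in the lemma. Dividing by $H^b$ gives the bound. ∎

**Lemma 2 (after [14])** *Let $c=3(k+1)$. A reduced polynomial in $n$ variables has a table of at most $(cp)^n$ field elements from which it can be evaluated at any point of $\mathbb F_q^n$ in time $O(c^nn^{O(1)})$. Each table entry can be computed in time $O(p^nn^{O(1)})$.*

The proof is in Appendix A.

### 3.1 The classification algorithm

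Put $L=\lceil\log_2N\rceil$ and assume $S\ge bL$. Fix $L$ disjoint blocks of $b$ coordinates, and give the classes distinct $L$-bit labels.

---

**Algorithm 1** Preprocessing

**Inputs:** The line structure and the classes.
**Outputs:** Evaluation tables for $2L^3$ polynomials.

**For** each block, each position $j\in[L]$ and each bit $e\in\{0,1\}$:

- Step 1: Compute the space $\mathcal I_{j,e}$ of reduced polynomials that annihilate this block of every class whose $j$-th label bit is $e$.
- Step 2: Draw $L$ independent uniform elements of $\mathcal I_{j,e}$ and store their tables from Lemma 2.

---

**Algorithm 2** Classification

**Inputs:** The tables and a query $y$.
**Outputs:** A solution of (1).

**For** each block:

- Step 1: Evaluate its polynomials at the image under $F$ of this block of $y$. Exclude $(j,e)$ if some polynomial drawn from $\mathcal I_{j,e}$ is nonzero there.
- Step 2: If exactly one bit survives at every position, and these bits form the label of a class, return that class.

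**If** no block returns a class, solve (1) by brute force.

---

**Lemma 3** *Algorithm 2 always solves (1). The tables occupy $O(L^3(cp)^{mb})$ words. On a random instance, the expected query time is $O(L^3c^{mb}b^{O(1)})$.*

**Proof of Lemma 3.** If $(j,e)$ is excluded, then by (5) every class with $j$-th bit $e$ has likelihood zero. When Step 2 returns a class, all other classes therefore have likelihood zero, and the answer is correct.

The storage and the cost of the evaluations follow from Lemma 2. It remains to show that brute force is used with probability at most $1/N$.

Condition on $I$ and fix a block. By (5), no bit of the label of $x_I$ is excluded. Let $\mathcal I_0$ be the space of reduced polynomials annihilating this block of every class other than $x_I$. It has codimension at most $N(mp)^b$. It is also independent of the query block, whose law is $P_Y^b$. By Lemma 1 and (4), the probability that all of $\mathcal I_0$ vanishes at the query point is at most

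$$N(mp)^b(2/p^m)^b\le\tfrac14.$$

Suppose that this does not happen. If $e$ differs from the $j$-th label bit of $x_I$, then $\mathcal I_{j,e}\supseteq\mathcal I_0$. Evaluation at the query point is then a nonzero linear functional on $\mathcal I_{j,e}$, so $(j,e)$ survives with probability $q^{-L}$.

Thus the block fails with probability at most $1/4+Lq^{-L}\le1/2$. Given $I$, the blocks are independent. All of them fail with probability at most $2^{-L}\le1/N$. ∎

**Remark 1** For fixed $m,k$ and large $p$, the storage exponent is close to $m/(m-1)$. We therefore want $m$ to be much larger than $\log_q|\mathcal B|$.

## 4 Frobenius-twisted lines

Let $\sigma(t)=t^p$ be the Frobenius automorphism of $\mathbb F_q$. Consider the upper triangular matrices $g=(g_{ij})_{i,j\in\mathbb Z}$ over $\mathbb F_q$ with

$$g_{ii}=1,\qquad g_{i+2,j+2}=\sigma(g_{ij}).\tag{6}$$

They form a group, since each entry of a product or an inverse is a finite expression that commutes with $\sigma$. Call $j-i$ the *height* of the entry $g_{ij}$. Let $G$ be the quotient group obtained by forgetting all entries of height greater than $d$. At each height $1,\dots,d$, two consecutive entries can be chosen freely and determine the others. Hence $|G|=q^{2d}$.

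For $t\in\mathbb F_q$, define $u(t),v(t)\in G$ by

$$u(t)_{2i,2i+1}=\sigma^i(t),\qquad v(t)_{2i+1,2i+2}=\sigma^i(t)\qquad(i\in\mathbb Z),$$

with all other off-diagonal entries zero. We have $u(t)u(t')=u(t+t')$, and likewise for $v$. So $U=\{u(t)\}$ and $V=\{v(t)\}$ are subgroups of order $q$. Our alphabets are the sets of left cosets

$$\mathcal A=G/U,\qquad\mathcal B=G/V.$$

**Definition 4 (Features)** For $1-d\le i\le0$, let $w_i(g)=(g_{i1},\dots,g_{i,i+d})$. Let $C_i(g)$ be the submatrix of $g$ on rows and columns $1,\dots,i+d$. Define the row vector

$$F_i(g)=w_i(g)\,C_i(g)^{-1}.$$

Together these vectors form $F(g)\in\mathbb F_q^m$, where $m=d(d+1)/2$.

Equivalently, the features are given by the recursion

$$F_{ij}=g_{ij}-\sum_{l=1}^{j-1}F_{il}\,g_{lj}\qquad(i\le0<j\le i+d).\tag{7}$$

In particular, $F_{ij}$ is $g_{ij}$ plus a polynomial in entries of smaller height. We also call $j-i$ the height of $F_{ij}$.

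**Example 1** The features of height at most two are $g_{01}$, $g_{-1,1}$ and $g_{02}-g_{01}g_{12}$. Replacing $g$ by $gv(t)$ leaves them unchanged. Replacing $g$ by $gu(t)$ adds $t\,(1,g_{-1,0},-g_{12})$.

**Lemma 4** *Assume $k\ge d$, and put $\ell=4^{d+1}$.*

*(a) For every $g$ there is $\delta(g)\in\mathbb F_q^m$ such that $F(gv(t))=F(g)$ and $F(gu(t))=F(g)+t\,\delta(g)$ for all $t$.*

*(b) No nonzero reduced polynomial vanishes on all of $F(G)$.*

*(c) Every element of $G$ has the form $u(t_1)v(t_2)\cdots u(t_{\ell-1})v(t_\ell)$.*

**Proof of Lemma 4.** (a) Triangularity gives $C_i(gh)=C_i(g)C_i(h)$. For $h\in U\cup V$, the only entry $h_{lj}$ with $l\le0<j$ that can be nonzero is $h_{01}$. With $e_1=(1,0,\dots,0)$, it follows that

$$w_i(gh)=w_i(g)C_i(h)+g_{i0}h_{01}e_1.$$

Therefore

$$F_i(gh)=F_i(g)+g_{i0}h_{01}\,e_1C_i(h)^{-1}C_i(g)^{-1}.$$

For $h=v(t)$ we have $h_{01}=0$. For $h=u(t)$ we have $h_{01}=t$. Row $1$ of $u(t)$ has no nonzero off-diagonal entry, so $e_1C_i(u(t))^{-1}=e_1$. The increment is then $t\,g_{i0}e_1C_i(g)^{-1}$, as required.

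(b) We prove by induction on $n$ that a nonzero reduced polynomial $\Phi$ in the features of height at most $n$ is nonzero somewhere on $G$. For $n=0$ it is a nonzero constant.

For $n\ge1$, regard $\Phi$ as a polynomial in the features of height $n$, with coefficients that are polynomials in the lower features. By induction, we can fix the entries of height less than $n$ so that some coefficient is nonzero. By (7), $\Phi$ then becomes a nonzero reduced polynomial in $n$ variables, to be evaluated at $g_{1-n,1},\dots,g_{0,n}$. Here we use that translating the variables preserves both being nonzero and being reduced.

By (6), these $n$ entries are the first $n$ terms of

$$\xi,\ \eta,\ \xi^p,\ \eta^p,\ \xi^{p^2},\ \eta^{p^2},\ \dots,$$

where $\xi,\eta\in\mathbb F_q$ are free. By uniqueness of base-$p$ expansions, this substitution sends distinct reduced monomials to distinct monomials in $\xi,\eta$. The result is a nonzero polynomial of degree less than $p^d\le q$ in each variable. It is therefore nonzero somewhere on $\mathbb F_q^2$.

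(c) This is a commutator calculation, given in Appendix B. ∎

By (a), $F$ is a well-defined map on $\mathcal B$.

## 5 Constructing a hard distribution for DSH

We choose $P$ among the distributions of $(gU,gV)$ by an extremal principle, which avoids computing the expansion of the coset graph. Put

$$\lambda=\frac1{4d},\qquad r=\frac2{1+\lambda}\in(1,2).$$

Let $\mathbb E_0$ denote the average over uniform $g\in G$. Choose nonnegative functions $f_X$ on $\mathcal A$ and $f_Y$ on $\mathcal B$ attaining

$$M=\max\Big\{\mathbb E_0[f_X(gU)f_Y(gV)]\ :\ \mathbb E_0f_X(gU)^r=\mathbb E_0f_Y(gV)^r=1\Big\}.\tag{8}$$

The maximum exists by compactness, and constant functions show that $M\ge1$.

**Definition 5 (The distribution)** Let $\nu$ be the distribution on $G$ given by
$$\nu(g)=\frac{f_X(gU)f_Y(gV)}{M|G|},$$
and let $P$ be the law of $(gU,gV)$ for $g\sim\nu$.

Extremality will make hashing expensive. It also leaves $\nu$ spread out enough for the features to remain independent.

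**Lemma 5** *The distribution $P$ satisfies part 1 of Theorem 1.*

**Lemma 6** *If*
$$k=(8d+2)(m+2d+2),\qquad p\ge\ell md,\tag{9}$$
*then $F$ is a line structure for $P$.*

### 5.1 Proof of Lemma 5

For a coset $x\in\mathcal A$, let $\bar f(x)$ be the average of $f_Y(gV)$ over $g\in x$. The function $f_X$ maximizes $\mathbb E_0[f_X\bar f]$ under its constraint. The equality case of Hölder's inequality shows that $\bar f$ is proportional to $f_X^{r-1}$, and (8) identifies the constant as $M$. Summing $\nu$ over a coset, and arguing symmetrically for $y$, gives

$$P_X(x)=\frac q{|G|}f_X(x)^r,\qquad P_Y(y)=\frac q{|G|}f_Y(y)^r.\tag{10}$$

For nonnegative functions $\varphi$ on $\mathcal A$ and $\chi$ on $\mathcal B$, the maximality of $M$ now yields

$$\mathbb E_P[\varphi\chi]=\frac{\mathbb E_0[(f_X\varphi)(f_Y\chi)]}M\le\big(\mathbb E_0f_X^r\varphi^r\big)^{1/r}\big(\mathbb E_0f_Y^r\chi^r\big)^{1/r}=\|\varphi\|_{L^r(P_X)}\|\chi\|_{L^r(P_Y)}.\tag{11}$$

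This inequality extends to $P^S$ by induction. Condition on the first $S-1$ coordinate pairs $(x',y')$ and apply (11) to the last pair. Then apply the induction hypothesis to the functions $\|\varphi(x',\cdot)\|_r$ and $\|\chi(y',\cdot)\|_r$.

Taking indicators, we obtain for every bucket

$$P^S(A_j\times B_j)\le(a_ja'_j)^{\frac{1+\lambda}2}=a_j^{\frac{1-\lambda}2}\,(a'_j)^{\frac{1-\lambda}2}\,(a_ja'_j)^\lambda.$$

The three exponents on the right add up to one. A union bound and Hölder's inequality give

$$TP\le\Big(\mathbb E\sum_ja_j\Big)^{\frac{1-\lambda}2}\Big(\mathbb E\sum_ja'_j\Big)^{\frac{1-\lambda}2}\Big(\mathbb E\sum_ja_ja'_j\Big)^\lambda.\tag{12}$$

The three expectations are at most $R$, $W$ and $W/(N-1)$, respectively. This proves (3).

For a pair of hashes, take $A_j=h_X^{-1}(j)$ and $B_j=h_Y^{-1}(j)$. Then $TP=\alpha$ and the three expectations are $1,1,\beta$. Hence $\alpha\le\beta^\lambda$. ∎

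### 5.2 Proof of Lemma 6

If $x=gU$ and $P(x,y)>0$, then $y=gu(t)V$ for some $t$. So (L1) follows from Lemma 4(a). We prove (L2) in three steps.

**Step 1: conditional probabilities are usually small.** For $g$ in the support of $\nu$, let

$$\nu_U(g)=\frac{\nu(g)}{P_X(gU)},\qquad\nu_V(g)=\frac{\nu(g)}{P_Y(gV)}$$

be its conditional probabilities within its two cosets. Put

$$\theta=q^{-1/(8d+2)}=p^{-(m+2d+2)}.$$

Since $\nu(g)\le1$, we have $f_X(gU)f_Y(gV)\le Mq^{2d}$. Using (10), $M\ge1$ and $2-r=2/(4d+1)$, we find

$$\nu_U(g)\,\nu_V(g)=\frac{\big(f_X(gU)f_Y(gV)\big)^{2-r}}{M^2q^2}\le q^{\frac{4d}{4d+1}-2}=\frac{\theta^2}q.$$

Thus $\nu_U(g)>\theta$ implies $\nu_V(g)<\theta/q$. Each $V$-coset has $q$ elements, so the latter event has conditional probability at most $\theta$ in each such coset. The same argument applies with $U$ and $V$ exchanged. Therefore

$$\Pr_{g\sim\nu}[\nu_U(g)>\theta]\le\theta,\qquad\Pr_{g\sim\nu}[\nu_V(g)>\theta]\le\theta.\tag{13}$$

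**Step 2: a stationary walk.** Draw $g_0\sim\nu$. For $i=1,\dots,\ell$, draw $g_i$ from $\nu$ conditioned on the coset $g_{i-1}U$ if $i$ is odd, and on $g_{i-1}V$ if $i$ is even. Every $g_i$ has law $\nu$. The steps define $t_1,\dots,t_\ell$ with

$$g_\ell=g_0\,u(t_1)v(t_2)\cdots v(t_\ell).$$

Let $Z\subseteq\mathbb F_q$ be a set of at most $\Delta$ elements, determined by $g_0,\dots,g_{i-1}$. By (13), the chance that step $i$ takes a value whose conditional probability exceeds $\theta$ is at most $\theta$. The other values in $Z$ have total conditional probability at most $\Delta\theta$. Hence

$$\Pr[t_i\in Z]\le(\Delta+1)\theta.\tag{14}$$

**Step 3: avoiding a hypersurface.** Fix a nonzero reduced polynomial $\Phi$. Make the bijective change of variables $t_i=s_i^{p^d}$.

The features involve only entries with both indices in $[-d,d]$. In this range, each entry of $u(t_i)$ or $v(t_i)$ of height one is either $0$ or $s_i^{p^j}$ with $0\le j\le2d$. For fixed $g_0$, an entry of $g_\ell$ of height $n$ in this range is therefore a polynomial in $s_1,\dots,s_\ell$ of total degree at most $np^{2d}$. By (7), so is a feature of height $n$. Consequently,

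$$\Phi(F(g_\ell))=\Psi_{g_0}(s_1,\dots,s_\ell),\qquad\deg\Psi_{g_0}\le\Delta:=m(p-1)\,d\,p^{2d}.$$

As the $s_i$ range over all of $\mathbb F_q$, the product $g_0u(t_1)\cdots v(t_\ell)$ ranges over all of $G$, by Lemma 4(c). Lemma 4(b) then shows that $\Psi_{g_0}$ is a nonzero polynomial for every $g_0$.

Substitute the random values $s_1,s_2,\dots$ into $\Psi_{g_0}$ one at a time. Suppose that the polynomial is still nonzero before step $i$. Viewed as a polynomial in the later variables, it has a nonzero coefficient, which is a polynomial of degree at most $\Delta$ in $s_i$. So at most $\Delta$ values of $s_i$ can make it identically zero, and these values are determined by the past.

By (14), (9) and a union bound over the steps,

$$\Pr[\Phi(F(g_\ell))=0]\le\ell(\Delta+1)\theta\le\ell md\,p^{2d+1}\,p^{-(m+2d+2)}\le p^{-m}.$$

Since $g_\ell V$ has law $P_Y$, this is (L2). ∎

## 6 Complexity of the classifier

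**Proof of Theorem 1.** Take $m=d(d+1)/2$, the value of $k$ in (9), and a large prime $p$. Part 1 is Lemma 5. By Lemma 6, the classifier of Section 3 applies to $P$.

Put $\Gamma=p^{m-1}/(2m)$. The minimality of $b$ in (4) gives $\Gamma^b<4N\Gamma$, so $b=O(\log N)$. Hence $S\ge C\log^2N$ provides the required $bL$ coordinates. By Lemma 3, up to powers of $\log N$, the storage and the expected query time are

$$O\big(N^{m\log(cp)/\log\Gamma}\big)\qquad\text{and}\qquad O\big(N^{m\log c/\log\Gamma}\big).$$

Neither $m$ nor $c=3(k+1)$ depends on $p$. As $p\to\infty$, the second exponent tends to $0$ and the first tends to

$$\frac m{m-1}=1+\frac2{d^2+d-2}<1+\frac2{d^2}.$$

Fix $p$ so large that the two exponents are strictly below $1+2/d^2$ and $\varepsilon$. The strict inequalities absorb the logarithms. This choice depends only on $d$ and $\varepsilon$.

Finally, each linear system in Algorithm 1 has $p^{mb}$ unknowns and at most $N(mp)^b\le p^{mb}$ equations. Up to logarithmic factors, Gaussian elimination and the construction of the tables take time at most the cube of the storage bound. This is $O(N^4)$, because $3(1+2/d^2)<4$. ∎

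**Example 2** Take $d=100$ and $\varepsilon=10^{-6}$. The classifier has storage $O(N^{1.0002})$ and expected query time $O(N^{0.000001})$. On the same distribution, TreeDSH and every other DSH family have exponent at least $0.0025$. By (3), a bucketing scheme with storage $O(N^{1.0002})$ and constant true positive rate has query cost $\Omega(N^{0.0047})$.

## 7 Conclusion

For i.i.d. distributions on fixed finite alphabets, the optimal hashing exponent does not determine the storage and query time of ML classification, even up to a constant factor in the exponents. On our distributions, hashing needs exponent at least $\lambda$. Vanishing polynomials achieve storage $O(N^{1+32\lambda^2})$, with expected query time $O(N^\varepsilon)$ on random instances.

These distributions are specially constructed and have enormous alphabets. We claim no improvement for binary data or for the mass spectrometry model of [1]. We do not know whether the gap can be more than quadratic, or whether it persists when preprocessing must take time comparable to the storage.

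## A Proof of Lemma 2

Let $\Phi$ be the polynomial and put $K=kn$. For every point $z\in\mathbb F_p^n$, store the coefficients of total degree less than $K$ in the polynomial $\Phi(z+Z)$, where $Z=(Z_1,\dots,Z_n)$. There are at most

$$\binom{n+K}n\le\big(3(k+1)\big)^n=c^n$$

coefficients per point. Each is obtained by binomial expansion of the $p^n$ monomials of $\Phi$.

Fix $\omega$ with $\mathbb F_q=\mathbb F_p(\omega)$. Expanding in the basis $1,\omega,\dots,\omega^{k-1}$, write the evaluation point as $\gamma(\omega)$, where $\gamma\in\mathbb F_p[T]^n$ has degree less than $k$. The univariate polynomial $\Phi(\gamma(T))$ has degree at most $n(p-1)(k-1)<pK$.

For each $a\in\mathbb F_p$, the point $\gamma(a)$ lies in $\mathbb F_p^n$. Substitute $Z=\gamma(T)-\gamma(a)$ into the expansion stored there. Every component of $Z$ is divisible by $T-a$, so the omitted terms are divisible by $(T-a)^K$. We thus obtain $\Phi(\gamma(T))$ modulo $(T-a)^K$ in time $O(c^nn^{O(1)})$.

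These $p$ moduli are pairwise coprime and have total degree $pK$. Chinese remaindering recovers $\Phi(\gamma(T))$, and setting $T=\omega$ gives the required value. ∎

## B Proof of Lemma 4(c)

Let $G_n$ consist of the elements whose entries of heights $1,\dots,n-1$ vanish. Then $G_1=G$ and $G_{d+1}=\{1\}$. For $n\le d$, the map

$$\tau_n(g)=(g_{0,n},\,g_{1,n+1})$$

is a homomorphism from $G_n$ to the additive group $\mathbb F_q^2$, with kernel $G_{n+1}$.

We claim that $\tau_n$ takes every value on some element of $G_n$ that is a product of at most $4^n-2$ factors from $U\cup V$. For $n=1$, use $\tau_1(u(\xi)v(\eta))=(\xi,\eta)$.

Assume the claim for some $n<d$. Let $g\in G_n$ have $\tau_n(g)=(\xi,\eta)$, and let $h\in G$. We have

$$[g,h]:=ghg^{-1}h^{-1}=1+(gh-hg)(hg)^{-1}.$$

The matrix $gh-hg$ vanishes at heights at most $n$. Its entry at $(i,i+n+1)$ is

$$g_{i,i+n}\,h_{i+n,i+n+1}-h_{i,i+1}\,g_{i+1,i+n+1}.$$

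Hence $[g,h]\in G_{n+1}$, and

$$\tau_{n+1}([g,h])=\big(\xi h_{n,n+1}-\eta h_{01},\ \ \eta h_{n+1,n+2}-\xi^ph_{12}\big).$$

There are two cases.

- If $n$ is even, taking $\eta=0$ and $h=u(1)$ gives $(\xi,0)$. Taking $\xi=0$ and $h=v(1)$ gives $(0,\eta)$.
- If $n=2j-1$, taking $\xi=0$ and $h=u(t)$ gives $\eta\,(-t,t^{p^j})$. Since $0<j<k$, some $t$ satisfies $t^{p^j}\ne t$. For this $t$, the vectors $(-1,1)$ and $(-t,t^{p^j})$ span $\mathbb F_q^2$.

In both cases, every value of $\tau_{n+1}$ is attained by a product of two such commutators. The product has at most $4(4^n-2)+4\le4^{n+1}-2$ factors, which proves the claim.

Given any element of $G$, use the claim to cancel its entries of heights $1,2,\dots,d$ in turn. This expresses it as a product of at most $\sum_{n=1}^d4^n<2\cdot4^d$ factors from $U\cup V$. Inserting factors $u(0)=v(0)=1$ makes the product alternating, of length exactly $4^{d+1}$. ∎
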